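# Direct and inverse convergence theorems for moment–SOS hierarchies with correlative sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the Hausdorff distance between sparse pseudo-moment sequences of order $r$ and exact sparse moment sequences. Tran and Toh proved a rate $r^{-\text{Ł}}$, up to logarithms, where $\text{Ł}\le1$ is a Łojasiewicz exponent of the constraint polynomials. We replace Ł by a gluing exponent $\sigma\in[\text{Ł},2]$ that depends only on the local feasible sets. The rates are $O((\log^2r/r)^\sigma)$ for scalar and matrix quadratic modules and $O((\log r/r)^\sigma)$ for preorderings. For every rational $\sigma\in(0,2]$, both rates are attained, including the logarithms, by systems with arbitrarily small Ł. A constraint qualification over the separators gives $\sigma=2$. We also prove an inverse theorem. For every system whose feasible set projects onto its separator cubes, the gluing exponent determines the exponent of $1/\varepsilon$ in the order needed for accuracy $\varepsilon$, up to an additive $1/2$.

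## 1 Introduction

Let $I_1,\dots,I_m$ cover $[n]$ and have the running-intersection property. We consider

$$f_{\min}=\min_{x\in\mathcal X}f(x),\qquad \mathcal X=\{x\in\mathbb R^n:\ x_{I_a}\in K_a\text{ for all }a\}\ne\varnothing. \tag{POP}$$

Here $f$ is a sum of polynomials in the variable groups $x_{I_a}$, and each $K_a\subseteq[-1,1]^{I_a}$ is given by scalar or matrix polynomial inequalities. The correlative sparse hierarchy uses one quadratic module ($\mathcal C=\mathcal Q$) or preordering ($\mathcal C=\mathcal T$) per clique. Its error at order $r$, over normalized objectives of degree $k$, is a Hausdorff distance $\mathbf d^{\mathcal C}_{k,r}$ between moment sets.

Tran and Toh [17, Theorem 5.3] proved

$$\mathbf d^{\mathcal Q}_{k,r}=O\big((\log r)^{3\text{Ł}/2}r^{-\text{Ł}}\big),\qquad \mathbf d^{\mathcal T}_{k,r}=O(r^{-\text{Ł}}). \tag{1.1}$$

Their exponent $0<\text{Ł}\le1$ satisfies $\operatorname{dist}(x,\mathcal X)\le c\rho(x)^{\text{Ł}}$ on the cube, where $\rho$ is the norm of the constraint violations. Thus (1.1) never improves on $1/r$, and it can be arbitrarily slow for simple sets with degenerate descriptions. We ask which property of a given system actually governs its rate.

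### 1.1 Related work

The sparse hierarchy is due to Waki et al. [18], and its convergence to Lasserre [11]. Grimm et al. [8] split a positive objective into positive local terms by approximating value functions. Korda et al. [10] quantified this splitting, with exponents depending on clique sizes and Łojasiewicz data. Nie et al. [14] characterized tightness through such splittings.

The closest work is [17]. From it we take the Hausdorff formulation and the strategy of building local kernel measures and gluing them along the clique tree. Jackson kernels were used for the cube by Laurent and Slot [12], trigonometric squares by Bach and Rudi [1], and a slightly enlarged cube by Baldi and Slot [2]. The form of our main theorem is modeled on the direct and inverse theorems of approximation theory [7].

For dense hierarchies, Blomenhofer et al. [5] announced, with Lean certificates, the optimal worst-case rates $\log^4r/r^2$ for $\mathcal Q$ and $\log^2r/r^2$ for $\mathcal T$. Zhao and Gan [19] also proved the first rate. These results concern objectives of bounded degree. They do not apply directly to a sparse certificate, whose local terms have growing degree.

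### 1.2 Contributions

Throughout, put

$$\delta_r=\frac{\log^2r}{r}\quad(\mathcal C=\mathcal Q),\qquad \delta_r=\frac{\log r}{r}\quad(\mathcal C=\mathcal T).$$

**Direct and inverse estimates.** Definition 2.1 attaches a modulus $\Omega_k$ to the sets $K_a$, without reference to their descriptions. Theorem 3.4 proves

$$\Omega_k(\delta)-Cr^2\delta^2\ \le\ \mathbf d^{\mathcal C}_{k,r}\ \le\ \Omega_k(C\delta_r)\qquad(\delta>0).$$

The upper bound holds for all systems. The lower bound holds whenever $\mathcal X$ projects onto each separator cube.

**Rates on compact sets.** Theorem 4.1 gives the rate $O(\delta_r^\theta)$, where $\theta\ge\text{Ł}$ measures only how the local sets intersect. Theorem 4.3 gives the dense worst-case rate $O(\delta_r^2)$ under a constraint qualification. Theorem 5.1 covers matrix constraints.

**Sharpness.** Theorem 6.1 shows that neither the exponents nor the logarithms can be improved.

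*Table 1. Exponents of $1/r$, up to logarithms.*

| Local sets | Exponent in (1.1) | Exponent here |
|---|---|---|
| Arbitrary | Ł | at least $\theta\ge\text{Ł}$ |
| Finite unions of polyhedra | can be arbitrarily small | at least $1$ |
| Regular over the separators | at most $1$ | $2$ |
| Family of Section 6, any $M\ge9$ | at most $1/(2M+2)$ | exactly $\sigma$ |

Section 2 fixes notation, and Section 3 proves the main theorem. Sections 4 and 5 apply it, and Section 6 gives the lower bounds. Appendix A proves the known dense estimate that we use.

## 2 Preliminaries

### 2.1 Sparse hierarchies and Hausdorff distances

We work on $[-1,1]^n$. Passing to the cube $[0,1]^n$ of [17] changes only constants. Fix a rooted clique tree, so that the cliques containing any given variable form a subtree. An edge $\{a,b\}$ has separator $I_a\cap I_b$. Put $w=\max_a|I_a|$. Constants $c,C>0$ depend only on $k\ge1$ and the constraint system, and $r$ is always sufficiently large. We write $\|p\|_1$ for the sum of the absolute values of the coefficients of $p$.

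Except in Section 5, $K_a=\{g_{aj}\ge0\text{ for all }j\}$, where the generators include $1-x_i^2$ for $i\in I_a$. An equality is entered as two inequalities. All proofs also apply with the larger truncated ideal used in [17].

The cone $\mathcal C_{a,D}$ consists of sums of terms $Gq^2$ of degree at most $D$, with $q\in\mathbb R[x_{I_a}]$. The *weight* $G$ is $1$ or a generator for $\mathcal Q$, and a square-free product of generators for $\mathcal T$.

A sparse pseudo-moment functional of order $r$ is a linear map $\ell$ on $\sum_a\mathbb R[x_{I_a}]_{2r}$ that satisfies $\ell(1)=1$ and is nonnegative on every $\mathcal C_{a,2r}$. Let $p_r(f)$ be the minimum of $\ell(f)$ over these functionals. As in [17, Lemma A.1 and Proposition A.2], $|\ell(x^\alpha)|\le1$, and

$$f-\gamma\in\sum_a\mathcal C_{a,2r}\qquad\text{for every }\gamma<p_r(f). \tag{2.1}$$

The quantity $\mathbf d^{\mathcal C}_{k,r}$ is the maximum-norm Hausdorff distance between the clique-supported pseudo-moments of degree at most $k$ and the same moments of probability measures on $\mathcal X$. By convex duality,

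$$\mathbf d^{\mathcal C}_{k,r}=\sup_{f\in\mathcal B_k}\big(f_{\min}-p_r(f)\big),\qquad \mathcal B_k=\Big\{f\in\sum_a\mathbb R[x_{I_a}]_k:\ \|f\|_1\le1\Big\}.$$

### 2.2 The gluing modulus

For $F:[-1,1]^I\to\mathbb R$, put $\widetilde F(\phi)=F(\cos\phi)$, with the cosine taken coordinatewise. Let $|F|_*$ be the Lipschitz constant of $\nabla\widetilde F$, or $\infty$ if there is none. For smooth $F$, we have $|F|_*\le C(\|\nabla F\|_\infty+\|\nabla^2F\|_\infty)$.

By symmetry, $\partial_i\widetilde F$ vanishes when $\phi_i\in\pi\mathbb Z$. Hence

$$|\partial_i\widetilde F(\phi)|\le\tfrac\pi2|F|_*\,|\sin\phi_i|, \tag{2.2}$$

and $F$ is $\frac\pi2|F|_*$-Lipschitz in each coordinate.

**Definition 2.1.** A probability measure $\Gamma$ on $[-1,1]^n$ is *$\delta$-feasible* if

$$\int F(x_{I_a})\,d\Gamma\ge\min_{K_a}F-\delta^2|F|_*$$

for every $a$ and every $F$ with $|F|_*<\infty$. The *gluing modulus* is

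$$\Omega_k(\delta)=\delta^2+\sup\Big\{f_{\min}-\int f\,d\Gamma:\ f\in\mathcal B_k,\ \Gamma\text{ is }\delta\text{-feasible}\Big\}.$$

A number $\sigma\in(0,2]$ is a *gluing exponent* if $\Omega_k(\delta)=O(\delta^\sigma)$ as $\delta\to0$.

If $f=\sum_aF_a(x_{I_a})$ on the cube, then every $\delta$-feasible $\Gamma$ satisfies

$$\int f\,d\Gamma\ge\sum_a\min_{K_a}F_a-\delta^2\sum_a|F_a|_*. \tag{2.3}$$

### 2.3 Classical facts and the dense estimate

We use the following results of Lukács and Bernstein; see [7].

- **(F1)** A polynomial $h\ge0$ on $[\alpha,\beta]$ equals $s_1(x-\alpha)+s_2(\beta-x)$, with sums of squares (SOS) $s_i$ of degree at most $\deg h$. If $\deg h\le2d$, it also equals $s_3+s_4(x-\alpha)(\beta-x)$, with $s_3,s_4$ SOS and both terms of degree at most $2d$.
- **(F2)** Let $E_\varrho$ be the ellipse with foci $\pm1$ and semiaxis sum $\varrho>1$. A polynomial of degree $d$ bounded by $1$ on $[-1,1]$ is bounded by $\varrho^d$ inside $E_\varrho$. A function holomorphic and bounded by $B$ inside $E_\varrho$ is within $2B\varrho^{-d}/(\varrho-1)$ of a polynomial of degree $d$ on $[-1,1]$.
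- **(F3)** A trigonometric polynomial of degree $d$ satisfies $\|P'\|_\infty\le d\|P\|_\infty$.

Write $p\preceq q$ when $q-p$ lies in the cone under discussion. Telescoping and the identity $2c(c\pm p)=(c\pm p)^2+c^2-p^2$ give, for constants $c_i>0$,

$$p_i^2\preceq c_i^2\text{ for all }i\quad\Longrightarrow\quad\pm\prod_ip_i\preceq\prod_ic_i. \tag{2.4}$$

The resulting certificate degree is at most the sum of the given ones.

**Theorem 2.2** ([5, Theorems 2.2 and 2.6]; see also [19]). *Suppose finitely many polynomials generate an Archimedean quadratic module and define a nonempty set $K$. If a polynomial $p$ is nonnegative on $K$, then $p+C_p\delta_r^2$ has a $\mathcal C$-certificate of degree at most $r/2$ for all large $r$.*

**Corollary 2.3.** *For affine $p$, one can take $C_p=C\|p\|_1$, with $C$ and the threshold on $r$ independent of $p$.*

*Proof.* The coefficient vectors $c$ in the Euclidean unit ball whose affine function $p_c$ is nonnegative on $K$ form a compact semialgebraic set. This set is a finite union of nonempty basic closed sets $B_i$ [6, Theorem 2.7.2]. Add $1-\|c\|^2$ to the description of each $B_i$, and apply Theorem 2.2 to the single polynomial $(c,z)\mapsto p_c(z)$ on $B_i\times K$. When $c\in B_i$ is fixed, the generators of $B_i$ become nonnegative constants. ∎

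## 3 Gluing and two-sided estimates

### 3.1 Lifting to the torus

By the Łojasiewicz inequality [6, Corollary 2.6.7], fix an integer $M\ge1$ such that, for all $a$,

$$\operatorname{dist}(x,K_a)^M\le C\max_j\max\{0,-g_{aj}(x)\}\qquad(x\in[-2,2]^{I_a}). \tag{3.1}$$

Put

$$\tau=\delta_r^2,\qquad\lambda=1+\tau,\qquad b_A=\prod_{i\in A}(\lambda^2-x_i^2).$$

A *shifted weight* is a weight formed from the polynomials $g_{aj}+\tau^M$ in place of the $g_{aj}$.

**Lemma 3.1.** *For every shifted weight $G$ and every $A\subseteq I_a$, we have $Gb_A\in\mathcal C_{a,r}$.*

*Proof.* For $\mathcal T$, each factor is a generator plus a positive constant, and the claim follows by expansion.

For $\mathcal Q$, apply (F2) to $\sqrt{\lambda^2-x^2}$, with $\varrho=\lambda+\sqrt{\lambda^2-1}\ge1+\delta_r$ and $d=\lfloor r/(5w)\rfloor$. This gives a real polynomial $s$ of degree at most $d$ with

$$|\lambda^2-x^2-s(x)^2|\le\eta:=e^{-c\log^2r}\qquad\text{on }[-1,1].$$

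In particular, $s^2\ge\tau$ there. Put $s_A=\prod_{i\in A}s(x_i)$. By (F1) and telescoping, $s_A^2\succeq\tau^w$.

The difference $b_A-s_A^2$ telescopes into at most $w$ products of univariate polynomials of degree at most $2d$. All factors are bounded on $[-1,1]$, and one factor in each product is bounded by $\eta$. Also, $g^2\preceq C$ for every generator $g$. Hence (F1) and (2.4) give

$$b_A\succeq\tau^w-C\eta,\qquad gb_A\succeq gs_A^2-C\eta\succeq-C\eta,$$

in degree $4dw+O(1)\le r$. Since $\eta=o(\tau^{M+w})$, both $b_A$ and $(g+\tau^M)b_A$ lie in $\mathcal Q_{a,r}$. ∎

Fix a sparse pseudo-moment functional $\ell$. The total degree of a trigonometric polynomial means its degree in $(\cos\phi,\sin\phi)$. Let $P(\phi_{I_a})$ have total degree at most $2r$. Its average over all sign changes of the angles is $\overline P(\cos\phi)$ for a unique polynomial $\overline P$ of degree at most $2r$. Define

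$$\widehat\ell(P)=\ell\big(\overline P(x/\lambda)\big).$$

This value does not depend on the clique chosen to contain the angles of $P$.

Put $N=\lfloor r/(12w)\rfloor$. Integrals over angles use normalized Haar measure. Let $\Phi_d(t)=d^{-1}|\sum_{j=0}^{d-1}e^{ijt}|^2$ be the Fejér kernel.

**Lemma 3.2.** *The lifted functional has the following properties.*

1. *$\widehat\ell\big(G(\lambda\cos\phi)\,q^2\big)\ge0$ for every shifted weight $G$ and every $q$ of total degree at most $r/2$.*
2. *$|\widehat\ell(D)|\le3^w\|D\|_\infty$ if $D(\phi_{I_a})$ has degree at most $3N$ in each angle.*

*Proof.* Write $q=\sum_Aq_A(\cos\phi)\prod_{i\in A}\sin\phi_i$, with $\deg q_A\le r/2$. Averaging removes the cross terms of $q^2$. The value in the first assertion is therefore

$$\sum_A\lambda^{-2|A|}\,\ell\big(q_A(x/\lambda)^2\,Gb_A\big),$$

which is nonnegative by Lemma 3.1.

For the second assertion, convolution with the de la Vallée Poussin kernel $\prod_{i\in I_a}(2\Phi_{6N}-\Phi_{3N})(t_i)$ reproduces $D$. Expand this kernel into products $\Phi$ of Fejér kernels. The absolute values of the coefficients sum to at most $3^w$. Each $\Phi(\cdot-t)$ is a sum of squares of polynomials of total degree at most $6Nw\le r/2$. Thus $t\mapsto\widehat\ell(\Phi(\cdot-t))$ is a probability density, and $|\widehat\ell(\Phi*D)|\le\|D\|_\infty$. ∎

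### 3.2 The main gluing lemma

On the torus, a function with Lipschitz gradient has tangent majorants that are affine in $(\cos\phi,\sin\phi)$. This allows a dense estimate for affine objectives to control every test function in Definition 2.1.

**Lemma 3.3.** *For every sparse pseudo-moment functional $\ell$ of order $r$, there is a $C\delta_r$-feasible measure $\Gamma$ such that*

$$\Big|\ell(f)-\int f\,d\Gamma\Big|\le(C\delta_r)^2\qquad(f\in\mathcal B_k).$$

*Proof.* **Construction.** Let $\kappa$ be the Jackson kernel, that is, $\Phi_N^2$ normalized to have mean one. It is even, and its second moment on $[-\pi,\pi]$ is $O(N^{-2})$. Put $\kappa_I(t)=\prod_{i\in I}\kappa(t_i)$. Taylor's formula gives

$$\|\kappa_I*\widetilde F-\widetilde F\|_\infty\le Cr^{-2}|F|_*. \tag{3.2}$$

By Lemma 3.2, $t\mapsto\widehat\ell(\kappa_{I_a}(\cdot-t))$ is a probability density. Let $\mu_a$ be the image of this probability measure under the cosine map. Integrating out the angles outside a separator $S$ leaves $\widehat\ell(\kappa_S(\cdot-t_S))$, so adjacent measures have equal separator marginals. Under running intersection, such measures are the marginals of one probability measure $\Gamma$ ([11, Lemma 6.4], [17, Corollary 3.2]). Thus

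$$\int F(x_{I_a})\,d\Gamma=\widehat\ell(\kappa_{I_a}*\widetilde F). \tag{3.3}$$

For a clique monomial $F=x^\alpha$ of degree at most $k$, we have $\widehat\ell(\widetilde F)=\lambda^{-|\alpha|}\ell(x^\alpha)$. Equations (3.2) and (3.3) and Lemma 3.2 bound its moment error by $C(r^{-2}+\tau)\le C\tau$.

**Affine majorants.** Fix $I=I_a$ and $F$ with $|F|_*\le1$ and $\min_{K_a}F=0$. It remains to prove $\int F\,d\Gamma\ge-C\tau$. Define

$$P_t(\phi)=\widetilde F(t)+\sum_i\partial_i\widetilde F(t)\sin(\phi_i-t_i)+7\sum_i\big(1-\cos(\phi_i-t_i)\big).$$

Represent $\phi-t$ by $\xi\in[-\pi,\pi]^I$. We have $|\xi_i-\sin\xi_i|\le\xi_i^2/2$ and $\xi_i^2/5\le1-\cos\xi_i\le\xi_i^2/2$. Since $\frac12+\frac\pi4<\frac75$, Taylor's formula and (2.2) give

$$0\le P_t(\phi)-\widetilde F(\phi)\le5\|\xi\|^2. \tag{3.4}$$

Moreover, $P_t$ is affine in $(u,v)=(\cos\phi,\sin\phi)$, with uniformly bounded coefficients.

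**Certificates for the majorants.** Let $\widehat K$ be the set of $(u,v,s)$ defined by the generators

$$\pm(1-u_i^2-v_i^2),\qquad s,\qquad1-s^2,\qquad g_{aj}((1+s)u)+s^M.$$

This system is Archimedean and does not depend on $r$, $t$ or $F$. Applying (3.1) at $(1+s)u$ shows that $\operatorname{dist}(u,K_a)\le Cs$ on $\widehat K$. Since $F$ is Lipschitz, $P_t\ge F(u)\ge-Cs$ on $\widehat K$.

Apply Corollary 2.3 to $P_t+Cs$, and substitute $(u,v,s)=(\cos\phi,\sin\phi,\tau)$. After enlarging $C$, this expresses $P_t+C\tau$ as a sum of terms $G(\lambda\cos\phi)q^2$, with shifted weights $G$ and $\deg q\le r/4$. The kernel $\kappa_I(\cdot-t)$ is the square of a polynomial of total degree at most $r/12$. Lemma 3.2 therefore gives

$$\widehat\ell\big(\kappa_I(\cdot-t)(P_t+C\tau)\big)\ge0.$$

**Averaging.** Put $R(\phi)=\int\kappa_I(\phi-t)P_t(\phi)\,dt$. Integrating the last inequality gives $\widehat\ell(R)\ge-C\tau$. The trigonometric polynomial $R-\kappa_I*\widetilde F$ has degree at most $2N$ in each angle. Its supremum norm is $O(r^{-2})$ by (3.2) and (3.4). Lemma 3.2 and (3.3) now give $\int F\,d\Gamma\ge-C\tau$. ∎

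### 3.3 The direct and inverse theorems

We say that the system has *full separators* if $\mathcal X$ projects onto $[-1,1]^S$ for every separator $S$. For separators of size one, this holds whenever $\mathcal X$ is connected and the cube is its smallest bounding box.

**Theorem 3.4.** *Let $\mathcal C\in\{\mathcal Q,\mathcal T\}$.*

1. *For every system, $\mathbf d^{\mathcal C}_{k,r}\le\Omega_k(C\delta_r)$. In particular, every gluing exponent $\sigma$ gives*
$$\mathbf d^{\mathcal Q}_{k,r}=O\big((\log^2r/r)^\sigma\big),\qquad\mathbf d^{\mathcal T}_{k,r}=O\big((\log r/r)^\sigma\big).$$
2. *For every system with full separators, $\Omega_k(\delta)\le\mathbf d^{\mathcal C}_{k,r}+Cr^2\delta^2$ for all $\delta>0$.*

*Proof.* The first assertion follows from Lemma 3.3 and Definition 2.1.

For the second, let $f\in\mathcal B_k$ and $0<\eta<1$. By (2.1),

$$P:=f-f_{\min}+\mathbf d^{\mathcal C}_{k,r}+\eta=\sum_aP_a,\qquad P_a\in\mathcal C_{a,2r}.$$

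Since $\mathbf d^{\mathcal C}_{k,r}\le2$, assigning monomials to cliques also gives $P=\sum_af_a$ with $\sum_a\|f_a\|_1\le5$.

Let $\psi_a$ be the sum of $P_b-f_b$ over the subtree rooted at $a$. It vanishes when $a$ is the root. Otherwise it equals minus the corresponding sum over the remaining cliques. By running intersection, it then depends only on the separator between $a$ and its parent.

On $\mathcal X$, the $P_b$ are nonnegative and their sum is at most $5$. Hence $|\psi_a|\le10$ on $\mathcal X$. Because the separators are full, this bound holds on the whole cube. It follows that

$$P_a=f_a+\psi_a-\sum_{b\text{ child of }a}\psi_b$$

is bounded by $C$ on its cube. Two applications of (F3) give $|P_a|_*\le Cr^2$.

Since $P_a\ge0$ on $K_a$, (2.3) gives $\int P\,d\Gamma\ge-Cr^2\delta^2$ for every $\delta$-feasible $\Gamma$. Let $\eta\to0$ and take suprema over $f$ and $\Gamma$. ∎

Let $\sigma^*$ be the supremum of the gluing exponents, which is positive by Theorem 4.1 below. Let $\beta^*\in(0,\infty]$ be the supremum of all $\beta$ with $\mathbf d^{\mathcal C}_{k,r}=O(r^{-\beta})$. Thus $1/\beta^*$ is the exponent of $1/\varepsilon$ in the order needed for accuracy $\varepsilon$.

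**Corollary 3.5.** *For every system with full separators, every description of its local sets, and either cone,*

$$\frac1{\sigma^*}-\frac12\le\frac1{\beta^*}\le\frac1{\sigma^*}.$$

*Proof.* Theorem 3.4(1) gives $\beta^*\ge\sigma^*$. If $\mathbf d^{\mathcal C}_{k,r}=O(r^{-\beta})$, take $r=\lceil\delta^{-2/(\beta+2)}\rceil$ in Theorem 3.4(2). This shows that $2\beta/(\beta+2)$ is a gluing exponent. ∎

No invariant of the sets can reduce the constant $1/2$. Indeed, take one clique, $K_1=[-\frac12,\frac12]$ and $k\ge2$. The generator $1-4x^2$ gives $\beta^*=\infty$ by (F1). The generator $(1-4x^2)^3$ gives $\beta^*=2$ by Stengle's lower bound [16]. The box generator is strictly positive on $K_1$, so it only shifts the order by a constant.

## 4 Rates on compact sets

### 4.1 Arbitrary local sets

**Theorem 4.1.** *Suppose $0<\theta\le1$ and*

$$\operatorname{dist}(x,\mathcal X)\le C\Big(\sum_a\operatorname{dist}(x_{I_a},K_a)\Big)^\theta\qquad(x\in[-1,1]^n). \tag{4.1}$$

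*Then $\theta$ is a gluing exponent, and $\mathbf d^{\mathcal C}_{k,r}=O(\delta_r^\theta)$. Condition (4.1) holds with $\theta$ equal to the exponent Ł of any description of the local sets. It holds with $\theta=1$ if each $K_a$ is a finite union of polyhedra.*

*Proof.* Let $\delta\le1$, and mollify $\operatorname{dist}(\cdot,K_a)$ at scale $\delta$. The resulting function $F$ differs from the distance by at most $\delta$ and satisfies $|F|_*\le C/\delta$. Testing a $\delta$-feasible $\Gamma$ against $-F$ gives $\int\operatorname{dist}(x_{I_a},K_a)\,d\Gamma\le C\delta$. Every $f\in\mathcal B_k$ is $k$-Lipschitz on the cube, so Jensen's inequality yields

$$f_{\min}-\int f\,d\Gamma\le k\int\operatorname{dist}(x,\mathcal X)\,d\Gamma\le C\delta^\theta.$$

Each constraint violation is Lipschitz and vanishes on its local set. Thus $\rho\le C\sum_a\operatorname{dist}(x_{I_a},K_a)$, which proves the claim about Ł.

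For unions of polyhedra, there are finitely many ways to choose one piece in each clique. Use a choice nearest to $x$. If these pieces have a common global point, Hoffman's linear error bound gives (4.1) with $\theta=1$. Otherwise the sum of the distances to them has a positive minimum on the cube, and (4.1) again follows. ∎

For example, take the local constraints $x_1,\dots,x_d\ge0$ and $x_1\cdots x_d=0$, which express complementarity when $d=2$. They have $\text{Ł}\le1/d$. Every sparse system built from such constraints and linear ones has $\theta=1$.

**Remark 4.2.** Our measure also recovers (1.1), so nothing is lost when $\sigma^*=\text{Ł}$. We use the variance argument of [17, Lemma 6.1]. Put $\widehat g=g_{aj}(\lambda\cos\phi)+\tau^M$ and $L_t(P)=\widehat\ell(\kappa_{I_a}(\cdot-t)P)$. Since $L_t$ is nonnegative on $\widehat g$ and on squares of bounded degree,

$$\min\{0,\widehat g(t)\}^2L_t(1)\le L_t\big((\widehat g-\widehat g(t))^2\big).$$

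By Lemma 3.2(2), the integral of the right side is $O(r^{-2})$. Hence $\int\rho^2d\Gamma=O(r^{-2}+\tau^2)$, and $\mathbf d^{\mathcal C}_{k,r}=O(r^{-\text{Ł}})$.

### 4.2 Quadratic rates

Call the system *regular over the separators* if the following holds for each clique $a$ and each nonempty separator $S$ of an edge at $a$. The set $K_a$ is cut out of its cube by some polynomial equalities and inequalities such that, at every $z\in K_a$, the active constraints have linearly independent gradients with respect to

$$\{x_i:\ i\in I_a\setminus S,\ |z_i|<1\}.$$

Each equality is counted once. This description need not be the one used in the hierarchy.

We use Ilmanen's insertion lemma in the form proved by Bernard [4]. Let $V,W$ be bounded functions on $\mathbb R^d$ such that $V+W\ge0$ and both $V-L\|\cdot\|^2$ and $W-L\|\cdot\|^2$ are concave. Then there is $\psi$ with $-W\le\psi\le V$ and $\operatorname{Lip}(\nabla\psi)\le CL$. It is obtained from $V$ by quadratic inf- and sup-convolutions, so it inherits the isometric symmetries of $V$.

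**Theorem 4.3.** *If the system is regular over the separators, then $2$ is a gluing exponent. Consequently,*

$$\mathbf d^{\mathcal Q}_{k,r}=O(\log^4r/r^2),\qquad\mathbf d^{\mathcal T}_{k,r}=O(\log^2r/r^2).$$

*Proof.* Work in angles, where the box constraints hold automatically. At a point of $\cos^{-1}(K_a)$, the coordinates $\phi_S$ and the active constraints have independent differentials. Complete them to a smooth chart. Varying $\phi_S$ with the other chart coordinates fixed preserves feasibility locally.

By periodicity and compactness, every point of $\cos^{-1}(K_a)$ therefore lies on a feasible local section over $\phi_S$. These sections have a uniform radius and uniformly bounded first and second derivatives. Composing sections outward along the tree gives the same statement for the joint feasible set on either side of an edge. In particular, both of these sets project onto $\mathbb R^S$.

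We prove the following by induction on the number of cliques. If $\sum_aF_a\ge0$ on $\mathcal X$ and all $|F_a|_*\le B$, then $\sum_aF_a=\sum_aF_a'$ with $F_a'\ge0$ on $K_a$ and $|F_a'|_*\le CB$. The case of one clique is trivial. By scaling, assume $B=1$.

Take a leaf $a$, with neighbor $b$ and separator $S$. Let $V(t)$ be the minimum of $F_a$ on $K_a$ subject to $x_S=\cos t$. Let $W(t)$ be the corresponding minimum of $\sum_{c\ne a}F_c$ under the constraints of the other cliques. Then $V+W\ge0$.

Following a section through a minimizer gives

$$V(t')\le V(t)+\xi\cdot(t'-t)+C\|t'-t\|^2,\qquad\|\xi\|\le C,$$

on a ball of uniform radius around $t$. By (2.2), $V$ has bounded oscillation, so the inequality holds for all $t'$ with a larger $C$. Thus $V-C\|\cdot\|^2$ is concave, and the same holds for $W$.

The insertion lemma gives a function between $-W$ and $V$ that is even and periodic in each angle. Write it as $\Psi(\cos t)$, so that $|\Psi|_*\le C$. If $S$ is empty, take the constant $\Psi=V$. Then $F_a-\Psi\ge0$ on $K_a$. After $F_b$ is replaced by $F_b+\Psi$, the remaining sum is nonnegative on the feasible set of the smaller tree. This completes the induction.

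Apply the result to $f-f_{\min}$ for $f\in\mathcal B_k$. Equation (2.3) gives $\Omega_k(\delta)=O(\delta^2)$. ∎

## 5 Polynomial matrix constraints

Now let each $K_a$ be defined by the box generators and matrix inequalities $G_{aj}(x_{I_a})\succeq0$. The local quadratic module contains the terms $v^{\mathsf T}G_{aj}v$ for polynomial vectors $v$. Since $\Omega_k$ does not depend on the description, a reduction to scalar inequalities costs nothing in the rate.

**Theorem 5.1.** *Theorem 3.4, Corollary 3.5, and Theorems 4.1 and 4.3 hold for the sparse matrix quadratic module, with $\delta_r=\log^2r/r$.*

*Proof.* We recall Schmüdgen's diagonalization argument [15]. For each symmetric polynomial matrix $G$, there are finitely many polynomial vectors $v_j$ such that $G(x)\succeq0$ exactly when all $(v_j^{\mathsf T}Gv_j)(x)\ge0$.

To see this, use induction on the matrix size. For each $c$ among the vectors $e_i$ and $e_i+e_j$, complete $c$ to a basis by the columns of a constant matrix $B$. Put

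$$Z=(c^{\mathsf T}Gc)B-cc^{\mathsf T}GB,$$

so that $c^{\mathsf T}GZ=0$. Select $c$ and the vectors $Zv$, where $v$ ranges over the list for the smaller matrix $Z^{\mathsf T}GZ$. If $G(x)\ne0$, then $c^{\mathsf T}G(x)c\ne0$ for some $c$. For that $c$, the matrix $[c,Z(x)]$ is invertible and block-diagonalizes $G(x)$ by congruence. This proves the claim.

The resulting scalar generators define the same sets $K_a$. Their truncated module lies in the matrix module after a constant shift of order, which transfers Lemma 3.3. The inverse estimate uses only nonnegativity of the local terms and (2.1). The latter holds for matrix constraints by [17, Theorem 6.2]. ∎

## 6 Sharpness of the exponents and logarithms

Let $\sigma=\sigma_1/\sigma_2\in(0,2]$, with positive integers $\sigma_1,\sigma_2$. In this section $M\ge9$ is an arbitrary integer. Use the cliques $\{1,2,3,4\}$, $\{1,5\}$ and $\{2,6\}$, with their box generators and the constraints

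$$\begin{aligned}
K_1:&\quad x_3\ge0,\quad x_4\ge0,\quad g:=(x_2^2-x_1^2)(x_3x_4+x_1^{2M})\ge0,\\
K_2:&\quad x_5\ge0,\quad x_5^{2\sigma_2}=x_1^{2\sigma_1},\\
K_3:&\quad x_6\ge0,\quad x_6^{2\sigma_2}=x_2^{2\sigma_1}.
\end{aligned}$$

The generator $g$ is adapted from the dense examples in [5, 19]. Within its cube, $K_1=\{|x_2|\ge|x_1|,\ x_3,x_4\ge0\}$. The other two sets are the graphs $x_5=|x_1|^\sigma$ and $x_6=|x_2|^\sigma$. The separators are full.

**Theorem 6.1.** *For this system and every $k\ge1$, the number $\sigma$ is a gluing exponent, and*

$$\mathbf d^{\mathcal Q}_{k,r}=\Theta\big((\log^2r/r)^\sigma\big),\qquad\mathbf d^{\mathcal T}_{k,r}=\Theta\big((\log r/r)^\sigma\big).$$

*Every admissible exponent in (1.1) satisfies $\text{Ł}\le1/(2M+2)$.*

*Proof.* The point $(h,0,0,0,h^\sigma,0)$ has residual $h^{2M+2}$ and distance at least $h/\sqrt2$ from $\mathcal X$. This proves the last assertion.

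**Upper bound.** Put $\chi(x)=(x^2+\delta^2)^{\sigma/2}$ for $\delta\le1$. On $[-1,1]$,

$$0\le\chi-|x|^\sigma\le\delta^\sigma,\qquad|\chi'|+|\chi'|^2+|\chi''|\le C\delta^{\sigma-2}.$$

Split $f\in\mathcal B_k$ as $f_1+f_2+f_3$ by assigning monomials to cliques. Set $\psi_2=f_2(x_1,\chi(x_1))$ and $\psi_3=f_3(x_2,\chi(x_2))$. The functions

$$f_1+\psi_2+\psi_3-f_{\min},\qquad f_2-\psi_2,\qquad f_3-\psi_3$$

are at least $-C\delta^\sigma$ on their local sets and have seminorms $O(\delta^{\sigma-2})$. Thus (2.3) gives $\Omega_k(\delta)=O(\delta^\sigma)$, and Theorem 3.4 gives the upper bounds.

**A background measure.** Put $h=\delta_r/400$. Let $\mu$ be the uniform probability measure on

$$Y=\{h\}\times\{2h\le|x_2|\le\tfrac12\}\times[r^{-2},\tfrac12]^2\subseteq K_1.$$

On $Y$ we have $g\ge r^{-6}$, so every weight of the first clique is at least $r^{-10}/4$. For $\deg q\le r$, define

$$m(q)=\max\{|q(h,0,\zeta_1,\zeta_2)|:\ \zeta_i\in\mathbb C,\ |\zeta_i|\le r^{-2}\}.$$

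Legendre expansion on the two boxes forming $Y$ gives $\sup_Yq^2\le2(r+1)^6\int q^2d\mu$. Apply (F2) to the part of $q$ that is even in $x_2$, viewed as a polynomial in $x_2^2\in[4h^2,\frac14]$. Passing to $x_2=0$ costs a factor at most

$$\Big(\frac{1+4h}{1-4h}\Big)^{r/2}\le e^{5rh}.$$

Passing to $|\zeta_i|\le r^{-2}$ costs a constant factor, by (F2) with $\varrho=1+O(1/r)$. Hence $m(q)^2\le Cr^6e^{10rh}\int q^2d\mu$.

We shall construct a linear functional $\Lambda_*$ that equals evaluation at $(h,0)$ on $\mathbb R[x_1,x_2]$ and satisfies, for every weight $G$,

$$\Lambda_*(Gq^2)\ge-\eta\,m(q)^2,\qquad\eta=o(r^{-18}e^{-10rh}). \tag{6.1}$$

Then $(1-r^{-2})\Lambda_*+r^{-2}\mu$ is feasible for the first clique. Its restrictions to $x_1$ and to $x_2$ are probability measures. Lifting them to the graphs $K_2$ and $K_3$ gives a sparse pseudo-moment functional $\ell$.

The objective $x_6-x_5$ has minimum zero, whereas

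$$\ell(x_6-x_5)\le r^{-2}-h^\sigma\le-h^\sigma/2.$$

Thus (6.1) implies the lower bounds.

**The preordering.** Let $\Lambda_*$ be evaluation at $(h,0,0,0)$. Every weight is at least $-h^{2M+2}$ there. Since $e^{10rh}=r^{1/40}$ and $M\ge9$, (6.1) holds with $\eta=h^{2M+2}$.

**The quadratic module.** We use the fact that a quadratic module need not control the sign of a product of its generators; compare Jacobi and Prestel [9]. On $\mathbb R[\xi_1,\xi_2]$, define

$$\Lambda(\xi^\alpha)=(-1)^{\alpha_1\alpha_2}\,10^{\|\alpha\|^2},$$

where $\|\alpha\|^2=\alpha_1^2+\alpha_2^2$. For $p=\sum p_\alpha\xi^\alpha$, put $N_\gamma=\sum_\alpha p_\alpha^2\,10^{\|2\alpha+\gamma\|^2}$. We have

$$\|\alpha+\beta+\gamma\|^2=\tfrac12\|2\alpha+\gamma\|^2+\tfrac12\|2\beta+\gamma\|^2-\|\alpha-\beta\|^2,$$

and $\sum_{0\ne\beta\in\mathbb Z^2}10^{-\|\beta\|^2}<\frac12$. Diagonal dominance therefore gives

$$\tfrac12N_\gamma\le(-1)^{\gamma_1\gamma_2}\Lambda(\xi^\gamma p^2)\le\tfrac32N_\gamma. \tag{6.2}$$

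Let $d$ be the largest integer with $10^{8d+4}\le r$, and put $s=h^M\le r^{-4}$. Under the substitution $x=(h,0,s\xi_1,s\xi_2)$, the weights become

$$1,\qquad1-h^2,\qquad s\xi_i,\qquad1-s^2\xi_i^2,\qquad-h^2s^2(\xi_1\xi_2+1).$$

If $\deg p\le d$, then $N_{(1,1)}\ge100N_0$ and $N_{2e_i}\le rN_0$. By (6.2), $\Lambda(Gp^2)\ge0$ for each of these weights $G$.

Define $\Lambda_*(P)$ by making this substitution, discarding the monomials of degree above $2d+2$, and applying $\Lambda$. Let $p(\xi)=q(h,0,s\xi)$, and let $\bar p$ be its part of degree at most $d$. Cauchy's estimates give $|p_\alpha|\le m(q)r^{-2|\alpha|}$. The substituted weights satisfy $|G_\gamma|\le r^{-2|\gamma|}$.

The polynomial $G\bar p^2$ is unaffected by the truncation and contributes a nonnegative value. The expansion of $G(p^2-\bar p^2)$ has at most $2(2d+3)^4$ surviving terms, each of some degree $j$ with $d<j\le2d+2$. Each contributes at most $m(q)^2r^{-2j}10^{j^2}\le m(q)^2r^{-j}$ in absolute value. We may therefore take

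$$\eta=2(2d+3)^4r^{-d}\le e^{-(\log^2r)/20}.$$

Since $e^{10rh}=e^{(\log^2r)/40}$, this proves (6.1). ∎

For $\sigma\le1$, this family satisfies (4.1) with $\theta=\sigma$: project the first four coordinates onto $K_1$ and recompute $x_5$ and $x_6$. Hence Theorem 4.1 is sharp. The clique $K_1$ alone, with objective $x_2^2-x_1^2$, shows that Theorem 4.3 is sharp.

## 7 Conclusion

The geometry of the local sets gives convergence rates for sparse hierarchies with exponents up to $2$, and these rates are optimal including their logarithmic factors. For systems with full separators, changing the constraint polynomials changes the exponent of $1/\varepsilon$ in the required order by at most $1/2$.

Our improvement concerns constrained sets. On the plain hypercube, the special bounds of [17] have smaller logarithmic factors. We have not obtained an inverse theorem for arbitrary separator projections.

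## Appendix A. Proof of the dense estimate

Theorem 2.2 is not new. We include a proof because the text of [5] contains none. The outline follows Zhao and Gan [19]: a Stengle identity, Newman's approximation [13], and a Chebyshev polynomial.

Let $g_1,\dots,g_l$ be the generators. Scale so that $\pm p\preceq1$ and $g_j\preceq1$ in the quadratic module. By (2.4), every polynomial $h$ satisfies

$$\pm h\preceq C^{\deg h}\|h\|_1\qquad\text{in degree }O(1+\deg h). \tag{A.1}$$

Let $0<\varepsilon<\frac12$ and $L=\log(1/\varepsilon)$. Put $\nu=1$ for $\mathcal T$ and $\nu=2$ for $\mathcal Q$. We first find $\Sigma$ such that

$$1\preceq\Sigma\cdot(p+\varepsilon),\qquad\Sigma\preceq B=e^{O(L^\nu)},\qquad\text{in degree }O(L). \tag{A.2}$$

Here $\Sigma$ lies in the preordering for $\mathcal T$ and is SOS for $\mathcal Q$.

**Preordering.** The Krivine–Stengle theorem [6, Corollary 4.4.3] gives $t_1p=p^{2j_0}+t_2$, with $t_1,t_2$ in the preordering and $j_0\ge1$. Put $g_0=-p-\varepsilon$. Then

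$$-\varepsilon^{2j_0}=(t_1+2j_0\varepsilon^{2j_0-1})g_0+t_2+\varepsilon t_1+\big[p^{2j_0}+2j_0\varepsilon^{2j_0-1}(p+\varepsilon)-\varepsilon^{2j_0}\big].$$

By convexity, the bracket is a nonnegative univariate polynomial in $p$, hence SOS. This proves (A.2) with $\Sigma=\varepsilon^{-2j_0}(t_1+2j_0\varepsilon^{2j_0-1})$.

**Quadratic module.** Write the same identity as $-\varepsilon^{2j_0}=\sum_Js_J\prod_{j\in J}g_j$, over $J\subseteq\{0,\dots,l\}$. The $s_J$ are SOS with bounded degrees and coefficients. Put $a_j=g_j+\eta$ and $a_J=\prod_{j\in J}a_j$, where $\eta=c\varepsilon^{2j_0}$. For small $c$, (A.1) gives

$$\sum_Js_Ja_J\preceq-\varepsilon^{2j_0}/2. \tag{A.3}$$

Fix a small $\gamma_0>0$. Take $\xi_i=2(1+\gamma_0)^{-i}$ from $i=0$ to the first index with $\xi_i\le\sqrt\eta$. There are $O(L)$ indices. Define polynomials $E,H$ by

$$\prod_i(\xi_i+\xi)=E(\xi^2)+\xi H(\xi^2).$$

For $\xi\in[\sqrt\eta,2]$, some $\xi_i$ is within a factor $1+\gamma_0$ of $\xi$. Hence

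$$\Big|\frac{E-\xi H}{E+\xi H}\Big|=\prod_i\frac{|\xi_i-\xi|}{\xi_i+\xi}\le\gamma_0.$$

Put $V=E^2$, $U(a)=aH(a)^2-E(a)^2$ and $\gamma=2^{-l-1}$. If $\gamma_0$ is small enough, then on $[\eta,4]$,

$$U^2\le\gamma^2V^2,\qquad(EH)^2\ge(E(0)H(0))^2\ge e^{-O(L^2)}. \tag{A.4}$$

Work temporarily in the quadratic module generated by $g_0,\dots,g_l$. It contains $a_j-\eta$ and $4-a_j$, so (F1) certifies (A.4) at each $a_j$. The univariate multipliers have degree $O(L)$ and are bounded by $e^{O(L)}$ on $[2,3]$. Their coefficient norms are therefore $e^{O(L)}$.

Let $U_A$, $V_A$ and $W_A$ be the products over $j\in A$ of $U(a_j)$, $V(a_j)$ and $(EH)(a_j)^2$. For $A\ne\varnothing$, telescoping gives $U_A^2\preceq\gamma^2V_A^2$. Adding $(U_A+\gamma V_A)^2$ to this certificate gives $V_AU_A\succeq-\gamma V_A^2$. Since $a(EH)^2=V(V+U)$,

$$W_Ja_J=V_J^2+\sum_{\varnothing\ne A\subseteq J}V_{J\setminus A}^2V_AU_A\succeq0.$$

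Multiply (A.3) by the square $W=W_{\{0,\dots,l\}}$. Telescoping (A.4) gives $W\succeq e^{-O(L^2)}$, so we obtain a certificate for a negative constant of magnitude at least $e^{-O(L^2)}$. After division,

$$-1=q+\Sigma g_0,$$

where $q$ lies in the original module and $\Sigma$ is SOS. Only a bounded number of sums and products were used. Thus all degrees are $O(L)$ and $\|\Sigma\|_1\le e^{O(L^2)}$. Together with (A.1), this proves (A.2).

**Removing the multiplier.** Put $R(u)=T_d\big(1-2\frac{u+\varepsilon}{1+\varepsilon}\big)^2$, where $T_d$ is the Chebyshev polynomial. Then $R\le1$ on $[-\varepsilon,1]$. For $u\le-2\varepsilon$, we have $R(u)\ge\frac14(1+\sqrt\varepsilon)^{2d}$. This exceeds $B/\varepsilon$ for a suitable $d=O(L^\nu/\sqrt\varepsilon)$. Hence, on $[-1,1]$,

$$R(u)(u+\varepsilon)\le2,\qquad u+2\varepsilon+\varepsilon R(u)/B\ge0.$$

By (F1), both inequalities have certificates at $u=p$. Equation (A.2) gives

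$$R(p)\preceq\Sigma R(p)(p+\varepsilon)\preceq2\Sigma\preceq2B.$$

Therefore $p+4\varepsilon\succeq0$ in degree $O(L^\nu/\sqrt\varepsilon)$. Taking $\varepsilon=C\delta_r^2$ with $C$ large makes this degree at most $r/2$. Unlike earlier effective bounds such as [3], this degree involves no Łojasiewicz exponent. ∎
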